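# On the near-optimality of successive approximations for the discounted Markov game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive approximation methods solve a discounted zero-sum Markov game by repeatedly solving the matrix game of a single state. We ask how many of these evaluations are necessary. Let there be $N$ states, rewards in $[-1,1]$ and discount factor $\beta$, and put $H=1/(1-\beta)$. For every $\eta>0$, any randomized algorithm that approximates the value vector within $\varepsilon<1/4$ needs, in the worst case, a constant times $N\min\{H,\sqrt N\}^{1-\eta}$ evaluations. This holds even if the transitions are known and deterministic and every state has at most two successors. The games used have up to $H$ actions per player in a state. Hence, for $N\ge H^2$ and fixed $\varepsilon$, no stopping time, ordering or extrapolation improves the worst-case number of evaluations of the standard method by more than a factor $H^{o(1)}$. For Markov decision processes with boundedly many successors, a known result gives a number of evaluations that is logarithmic in $H$.

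## 1. Introduction and notations

Two players, $P_1$ and $P_2$, control a system with state space $S=\{1,\dots,N\}$. In state $x$ they choose actions $k\in K_x$ and $\ell\in L_x$ from finite sets. Then $P_2$ pays $r(x,k,\ell)\in[-1,1]$ to $P_1$, and the next state is $y$ with probability $p(y|x,k,\ell)$. We call $y$ a *successor* of $x$ if this probability is positive for some $k,\ell$. Rewards are discounted by $\beta\in[0,1)$. We write $H:=1/(1-\beta)$, and $\|\cdot\|$ denotes the supnorm.

By Shapley [15], the value $v_\beta$ of the game is the unique fixed point of the operator
$$(Uv)(x):=\operatorname{val}\Big[r(x,k,\ell)+\beta\sum_y p(y|x,k,\ell)\,v(y)\Big]_{k,\ell}.$$
The standard method iterates $U$, starting from $0$. It reaches accuracy $\varepsilon<1$ after $N\lceil H\ln(H/\varepsilon)\rceil$ matrix games have been solved.

Van der Wal [16] generated a family of alternatives from stopping times, including a Gauss–Seidel method. He singled out those that can be executed one state at a time, and noted that they are hard to compare. We ask how much any method of this kind can gain.

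**Definition 1.** An *evaluation* at $(x,v)\in S\times\mathbb R^N$ returns:

- the number $(Uv)(x)$;
- a pair of optimal mixed actions in this matrix game, namely the lexicographically first pure saddle point if there is one;
- all rewards in the rows used by $P_1$'s action.

An *$\varepsilon$-algorithm* knows $\beta$, the action sets and the transition probabilities, and learns about the rewards through evaluations. It may randomize and compute without restriction. For each game it must produce, with probability at least $2/3$, a vector $v$ with $\|v-v_\beta\|\le\varepsilon$.

By $Q_d(N,\beta,\varepsilon)$ we denote the infimum, over all $\varepsilon$-algorithms, of the worst-case expected number of evaluations on games with $N$ states and at most $d$ successors per state.

This covers Gauss–Seidel and asynchronous iteration [3] in any adaptive order, relaxation, and extrapolation such as MacQueen's [11]. It also covers the method of Pollatschek and Avi-Itzhak [13], and that of Hoffman and Karp [10] when the policy of $P_1$ is improved. Their policy evaluation steps are not charged.

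Earlier lower bounds count applications of the whole operator. Goyal and Grand-Clément [9] give one for methods whose iterates satisfy a linear span condition, and [17] gives one for general contractions. A bound on whole applications cannot simply be multiplied by $N$. For example, an acyclic game may require many iterations of the standard method but only one Gauss–Seidel sweep.

In the other direction, Chen, Li and Yannakakis [4] showed that $O(N\log(H/\varepsilon))$ applications of $U$ suffice. Algorithms with running time polynomial in the input size and $\log(H/\varepsilon)$ are now known as well; see [1] and the work of OpenAI cited there. These results do not say whether a number of evaluations nearly linear in $N$ is compatible with a small dependence on $H$.

We show that it is not. For each $\eta\in(0,1)$ there is an $\alpha(\eta)>0$ such that
$$Q_2(N,\beta,\varepsilon)\ge\alpha(\eta)\,N\min\{H,\sqrt N\}^{1-\eta}\qquad(N\ge2,\ \varepsilon<1/4).$$

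Section 2 constructs a 0–1 function that is hard to compute but has certificates of a special form. Section 3 converts its repeated compositions into Markov games. Section 4 derives the lower bound and compares it with the one-player case.

Several ingredients are borrowed.

- A column of ones which points to a zero in each other column is the device of Göös, Pitassi and Watson [8]; see [7] for randomized algorithms.
- The pointers are hidden by polynomial secret sharing [6, 14].
- The composition argument follows the sabotage method of Ben-David and Kothari [2].
- The formulas of section 3 are a one-sided form of McShane's extension [12].

The new steps are the arrangement of the certificates in lemma 1 and their conversion into games with two successors.

## 2. A problem on tables

Our tables have about $T^2$ *slots*, with $T$ entries per slot. Computing the value of a table will require about $T^3$ entries, although one entry per slot certifies it. In section 3 the entries of a slot will correspond to different arguments at which one part of the game can be evaluated.

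Let $T\ge2$ be a power of two, $\mathbb F$ the field with $8T$ elements, and $b:=\log_2(8T)$. There are $2T$ *columns*. Fix $5T$ distinct elements of $\mathbb F$: one *secret point* for each column, and $3T$ *share points*. Each column consists of the following slots:

- $8T$ *flags*, indexed by $\mathbb F$;
- $T$ *marks*;
- $2b$ *share slots* for each share point.

The total number of slots is $n:=2T^2(9+6b)$.

A polynomial over $\mathbb F$ of degree less than $3T$ is *written* in a column by recording, for each share point, the $b$ bits of its value and their complements. For any two different polynomials, some share slot then has 1 for the first and 0 for the second.

A *table* $u$ has an entry $u(i,t)\in\{0,1\}$ for each slot $i$ and each *stage* $t\in\{0,\dots,T-1\}$.

**Definition 2.** A table is *valid* if there are distinct columns $c_0,\dots,c_{T-1}$, the *leaders*, and elements $z(t,c)\in\mathbb F$ with the following properties.

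i) For each column $c$, the map $t\mapsto z(t,c)$ is injective.

ii) At stage $t$ all flags of $c_t$ are 1. In each other column $c$, the flag $z(t,c)$ is 0 and the remaining flags are 1.

iii) At stage $t$ a polynomial is written in each column. For every $c$, the polynomial in column $c_t$ takes the value $z(t,c)$ at the secret point of $c$.

For a valid table $u$ put $F(u):=1$ if, for some $t$, a mark of $c_t$ is 1 at stage $t$. Otherwise put $F(u):=0$.

A valid table $u$ determines its leaders and $z$. Define sets of slots $C_0(u),\dots,C_{T-1}(u)$ recursively. The set $C_t(u)$ consists of

- the slots of column $c_t$ that lie in no earlier set, and
- the flag $z(t,c)$ of each column $c\notin\{c_0,\dots,c_t\}$.

By i) these sets are disjoint. Moreover, $C_t(u)$ contains all marks and share slots of $c_t$, and no other marks or share slots.

For $i\in C_t(u)$ write $t_u(i):=t$, and let
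$$I_u:=\Big\{i\in\bigcup_t C_t(u)\ \Big|\ u(i,t_u(i))=F(u)\Big\}.$$
Every slot belongs to $I_u$ for some $u$ with $F(u)=1$: take its column as $c_0$ and choose the marks and the polynomial suitably.

**Lemma 1.** Let $F(u)=1$ and $F(w)=0$. Then there are a slot $i\in I_u\cap I_w$ and a stage $t$ with $t_u(i)=t_w(i)=t$, such that
$$t_u(j)\ge t\quad\text{and}\quad t_w(j)\ge t\qquad\text{for all }j\in I_u\cap I_w .$$

**Proof.** Say that the tables agree at stage $t$ if $C_t(u)=C_t(w)$ and their stage-$t$ entries on this set coincide. Since $F(u)\ne F(w)$, there is a first stage $t$ at which they do not agree.

A slot that lies in one of the earlier sets has the same stage and the same entry in both tables, so it is not in $I_u\cap I_w$. It remains to find $i\in C_t(u)\cap C_t(w)$ with $u(i,t)=1$ and $w(i,t)=0$. Let $c$ be the leader of $u$ at stage $t$.

Suppose that $w$ has another leader at stage $t$. The earlier leaders coincide, so $c$ is not a leader of $w$ at any stage up to $t$. Hence $C_t(w)$ contains a flag $i$ of column $c$ with $w(i,t)=0$. This flag lies in none of the earlier sets. Therefore $i\in C_t(u)$, and $u(i,t)=1$.

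Suppose that $c$ is also the leader of $w$. If the two polynomials in column $c$ differ, a share slot serves as $i$. If they coincide, then so do the elements $z(t,\cdot)$, the sets $C_t$ and the flags. The tables must then differ in a mark of $c$, and this mark is 0 in $w$. □

We next measure the difficulty of computing $F$. A *reader* inspects positions of a string one at a time. It may be adaptive and randomized, and it may stop at any moment.

**Definition 3.** A 0–1 function $G$ on a set of binary strings is *$\kappa$-hard* if there is a random pair $(u,w)$ with the following properties.

i) $G(u)=1$, $G(w)=0$, and $u$ and $w$ differ in exactly one position, the *critical* one.

ii) Every reader applied to $w$ satisfies
$$P(\text{the critical position is read})\le E(R)/\kappa .$$
Here $R$ counts the reads up to and including the first read of the critical position, or all reads if there is none.

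**Lemma 2.** $F$ is $\kappa$-hard for $\kappa:=T^3/28$.

**Proof.** Choose $w$ uniformly among the valid tables in which all marks are 0. Obtain $u$ by changing a uniformly chosen one of the $T^2$ *leader marks*, that is, the entries $(i,t)$ with $i$ a mark of $c_t$. We may assume that the reader is deterministic and never repeats a read.

*One stage.* Fix $t$. Let $X$ be the number of entries of stage $t$ that are read, and let $Y\le T$ be the number of leader marks among them. We claim that
$$E(Y)\le 7E(X)/T. \tag{1}$$

Condition on all other stages. Then $c_t$ is uniform on a set $J$ of $T+1$ columns. The elements $z(t,c)$ are independent of each other and of $c_t$, and each is uniform on a set of $7T+1$ elements. Let $E_c$ denote expectation given $c_t=c$.

Let $E_0$ refer to an auxiliary stage without a leader. There $z(t,\cdot)$ has the same law, all marks are 0, and every column has its zero flag and an independent uniform polynomial.

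Say that column $c$ becomes *exposed* at its $T$-th read in this stage or when its flag $z(t,c)$ is read, whichever comes first. Let $\tau_c\le\infty$ be the index of that read among the reads of stage $t$.

Given $z(t,\cdot)$, the values of the leader's polynomial at any $T$ share points are independent and uniform. So the run, stopped just before the answer to read $\tau_c$, has the same law under $E_c$ as under $E_0$. Let $Y_c:=T$ if $\tau_c<\infty$, and otherwise let $Y_c$ be the number of stage-$t$ reads in column $c$. Then
$$E_c(Y)\le E_0(Y_c),\qquad E_c(X)\ge E_0\min\{X,\tau_c\}.$$

In the auxiliary run, let $X^*$ count the stage-$t$ reads until $\lceil |J|/2\rceil$ columns of $J$ are exposed or the reader stops. Let $Z$ be the number of columns of $J$ exposed by then. At least half of the columns in $J$ have $\tau_c\ge X^*$, so
$$\frac1{|J|}\sum_{c\in J}\min\{X,\tau_c\}\ge\frac{X^*}2 .$$
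We also have
$$\frac1{|J|}\sum_{c\in J}Y_c\le 2Z+\frac{X^*}T .$$
Indeed, if $Z\ge|J|/2$, the left side is at most $T\le2Z$. Otherwise $X^*=X$ and $\sum_{c\in J}Y_c\le TZ+X^*$.

At most $X^*/T$ columns are exposed by a $T$-th read. A read in an unexposed column finds its zero flag with conditional probability at most $1/(6T)$. Thus $E_0(Z)\le 7E_0(X^*)/(6T)$, and
$$E(Y)\le \frac{10}{3T}E_0(X^*)\le\frac{20}{3T}E(X).$$
This proves (1).

*All stages.* Given $w$, the critical position is uniform among the $T^2$ leader marks. Summing (1) over $t$ gives, for every reader,
$$P(\text{the critical position is read})\le E(\text{number of all reads})/(4\kappa). \tag{2}$$

Let $\pi$ be the probability that the critical position is among the first $\lfloor2\kappa\rfloor$ reads. Apply (2) to the reader cut off at that point. This gives $\pi\le(E(R)+2\kappa\pi)/(4\kappa)$, hence $\pi\le E(R)/(2\kappa)$. If the critical position is read later, then $R>2\kappa$, and this has probability at most $E(R)/(2\kappa)$. □

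Let $F_0$ be the identity on one bit. For $m\ge1$, a string in the domain of $F_m$ consists of blocks indexed by the pairs $(i,t)$. Each block lies in the domain of $F_{m-1}$, and the values of the blocks form a valid table. The value of $F_m$ is the value of $F$ on that table.

**Lemma 3.** $F_m$ is $\kappa^m$-hard.

**Proof.** The case $m=0$ is clear. For $m\ge1$, draw an outer pair as in lemma 2. Independently, draw for each block an inner pair for $F_{m-1}$. In both outer tables, replace each entry by the member of its inner pair that has this entry as its value. The two resulting strings differ only at the critical position of the critical block.

Stop the reader when it reads this position. Let $B$ be the number of blocks whose inner critical position has been read.

A reader of the outer table can simulate the run by drawing the inner pairs itself. It needs an outer entry only when the inner critical position of that block is read. Hence the probability of reading the critical position is at most $E(B)/\kappa$.

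Now fix a block, and condition on the outer pair and all other inner pairs. Until its critical position is read, the block gives the same answers whichever member of its pair it contains. By induction, the probability that this position is read is at most $\kappa^{1-m}$ times the expected number of reads in the block. Summing over the blocks gives $E(B)\le\kappa^{1-m}E(R)$. □

## 3. Games with two successors

In this section the rewards are not normalized.

**Definition 4.** The *elementary operations* on two real arguments are $\max\{s',s''\}$ and the *staircases*
$$\max_{0\le a<A}\ \min\{s'+r'(a),\ s''+r''(a)\}.$$
Here $a$ runs through integers, $r'$ is nonincreasing and $r''$ is nondecreasing.

Taking a minimum and adding a constant are staircases with $A=1$.

Each elementary operation is the value of a matrix game in a state with successors $x',x''$, where $s'=\beta v(x')$ and $s''=\beta v(x'')$. For the maximum, $P_1$ chooses the successor.

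For a staircase, $P_1$ chooses $a$ and $P_2$ chooses $\ell\in\{0,\dots,A\}$. If $a<\ell$, the reward is $r''(a)$ and the next state is $x''$. Otherwise the reward is $r'(a)$ and the next state is $x'$. The rows with $s''+r''(a)\le s'+r'(a)$ form an initial segment $\{a\mid a<\ell^*\}$. So column $\ell^*$ of the matrix consists of the row minima. The matrix therefore has a pure saddle point and the required value.

**Lemma 4.** Let $\beta>0$ and $D\ge1$. Let $\Phi$ be a formula of depth at most $D$ in the elementary operations, and let $y_1,\dots,y_q$ be states. Using at most $2^D$ further states of the above kinds, one obtains a state $x$ with
$$v_\beta(x)=\Phi\big(\beta^Dv_\beta(y_1),\dots,\beta^Dv_\beta(y_q)\big).$$
The absolute rewards are at most $\beta^{-D}$ times the largest absolute constant in $\Phi$.

**Proof.** Insert operations $\max\{s,s\}$ until all arguments have depth $D$. Make a state for each operation, and divide the constants at depth $j$ by $\beta^j$. Working upward from the arguments, we find that $\beta^j$ times the value of a state at depth $j$ equals its subformula. □

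Fix an integer $h\ge1$. For $0\le m\le h$ put
$$\sigma_m:=(6T)^m,\qquad\lambda_m:=6\sigma_m,\qquad A_m:=T^{h-m}.$$
The integers $0\le a<A_m$ are the *addresses* of level $m$. They satisfy
$$\lambda_m a\le\sigma_h. \tag{3}$$

**Definition 5.** A *module* of level $m$ is a set of states with an output state $x^\circ$, attached to two outside states $x^+$ and $x^-$. At each address of level $m$ it *stores* a string in the domain of $F_m$.

A module of level 0 is one staircase state with successors $x'=x^+$ and $x''=x^-$, and with
$$r'(a)=-6a+\xi(a),\qquad r''(a)=6a+\xi(a)\qquad(0\le a<A_0).$$
Here $\xi(a)=2$ if the bit stored at $a$ is 1, and $\xi(a)=-2$ if it is 0.

A module of level $m\ge1$ contains, for each slot $j$, a module of level $m-1$ with output $x_j^\circ$, attached to states $x_j^+$ and $x_j^-$. Block $(j,t)$ of the string at address $a$ is stored in submodule $j$ at address $Ta+t$. Write
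$$\mu:=\lambda_{m-1},\qquad\lambda:=\lambda_m=6T\mu,\qquad\omega(t):=(2T-t)\mu .$$
Let $u$ range over the valid tables with $F(u)=1$. Define the following functions of $s^+,s^-,s_1,\dots,s_n$:
$$W_u:=\min_{i\in I_u}\big(s_i-\omega(t_u(i))\big),\qquad \Phi^\circ:=\max_u W_u+(T+1)\mu ,$$
$$\Phi_j^\pm:=\max_{u:\,j\in I_u}\ \max_{0\le a<A_m}\Big[\min\{s^+-\lambda a,\ s^-+\lambda a,\ W_u\}+\omega(t_u(j))\pm\mu\big(Ta+t_u(j)\big)\Big].$$
The states $x^\circ$ and $x_j^\pm$ are obtained from $\Phi^\circ$ and $\Phi_j^\pm$ by lemma 4, with the argument states $x^+,x^-,x_1^\circ,\dots,x_n^\circ$.

We must check that these formulas have a depth bound $D$ depending only on $T$. Only the maximum over $a$ needs attention. Move $\pm\mu Ta$ inside the minimum. Of the three resulting terms, two, say $g_1$ and $g_2$, are monotone in $a$ in one direction, and the third, $g_0$, is monotone in the other. Then
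$$\max_a\min\{g_0,g_1,g_2\}=\min\Big\{\max_a\min\{g_0,g_1\},\ \max_a\min\{g_0,g_2\}\Big\}.$$
For the nontrivial inequality, take the larger of the two maximizers on the right if $g_1,g_2$ increase, and the smaller one otherwise. So two staircases and a minimum suffice. We use one such $D$ at all levels.

By (3) and $T\mu=\sigma_m$, all constants in the formulas and in the modules of level 0 are at most $2\sigma_h$ in absolute value. The stored strings affect only the rewards at level 0.

A module of level $m\ge1$ has at most $(2n+1)2^D$ states outside its $n$ submodules. Hence a module of level $h$ has at most $Kn^h$ states, where $K:=1+(2n+1)2^D$. This is the purpose of the recursion: the formulas are large, but their size enters the state count only once.

**Lemma 5.** Let $\theta\in\mathbb R$ and let $a$ be an address of level $m\ge1$.

i) Suppose $F(u)=1$, $s^\pm\ge\theta\pm\lambda a$, and $s_i\ge\theta+\omega(t_u(i))$ for all $i\in I_u$. Then $\Phi^\circ\ge\theta+(T+1)\mu$ and
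$$\Phi_j^\pm\ge\theta+\omega(t_u(j))\pm\mu\big(Ta+t_u(j)\big)\qquad(j\in I_u).$$

ii) Suppose $F(w)=0$, $s^\pm\le\theta\pm\lambda a$, and $s_i\le\theta-\omega(t_w(i))$ for all $i\in I_w$. Then $\Phi^\circ\le\theta-(T+1)\mu$ and
$$\Phi_j^\pm\le\theta-\omega(t_w(j))\pm\mu\big(Ta+t_w(j)\big)\qquad(j\in I_w).$$

**Proof.** For i), take the terms belonging to $u$ and $a$.

For ii), consider any $u$ with $F(u)=1$, and take $i$ and $t$ from lemma 1. Then
$$W_u\le s_i-\omega(t)\le\theta-2\omega(t). \tag{4}$$
Since $\omega(t)\ge(T+1)\mu$, the bound on $\Phi^\circ$ follows.

Now let $j\in I_u\cap I_w$, and put $t':=t_u(j)$ and $t'':=t_w(j)$. By lemma 1,
$$\omega(t')+\omega(t'')+\mu|t'-t''|=2\omega(\min\{t',t''\})\le2\omega(t).$$
To bound the term of $\Phi_j^\pm$ belonging to $u$ and an address $a'$, it therefore suffices to show that
$$\min\{s^+-\lambda a',\ s^-+\lambda a',\ W_u\}\le\theta-2\omega(t)-T\mu|a'-a| .$$
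For $a'=a$ this follows from (4). For $a'\ne a$, one of the first two terms is at most $\theta-6T\mu|a'-a|$, while $2\omega(t)\le4T\mu$. □

The next theorem shows that the value of the game computes the stored functions.

**Theorem 1.** Suppose $H\ge8D\sigma_h$. Consider a module of level $m$ in a Markov game, an address $a$ of level $m$, and $\theta\in\mathbb R$.

i) If the string at $a$ has value 1, $\theta\le3(\sigma_h-\sigma_m)$ and $v_\beta(x^\pm)\ge\theta\pm\lambda_ma$, then $v_\beta(x^\circ)\ge\theta+\sigma_m$.

ii) If the string at $a$ has value 0, $\theta\ge-3(\sigma_h-\sigma_m)$ and $v_\beta(x^\pm)\le\theta\pm\lambda_ma$, then $v_\beta(x^\circ)\le\theta-\sigma_m$.

**Proof.** For $\gamma\in\{\beta,\beta^D\}$ we have $1-\gamma\le D/H$. Consequently
$$s\ge\zeta\ \text{ and }\ \zeta\le4\sigma_h\quad\text{imply}\quad\gamma s\ge\zeta-\tfrac12 . \tag{5}$$
Similarly, $s\le\zeta$ and $\zeta\ge-4\sigma_h$ imply $\gamma s\le\zeta+\frac12$.

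Let $m=0$. In case i), by (3) and (5), row $a$ has minimum at least $\theta-\frac12+2$. In case ii), row $a$ has minimum at most $\theta+\frac12-2$, and every other row has minimum at most $\theta+\frac12-6+2$. Both assertions follow.

Let $m\ge1$, and assume the theorem for level $m-1$.

i) Let $u$ be the table formed by the values of the blocks of the string at $a$. Let $\theta'$ be the largest number not exceeding $\theta$ such that
$$v_\beta(x_i^\circ)\ge\theta'+\omega(t_u(i))\qquad(i\in I_u).$$
These right-hand sides are at most $\theta+2\sigma_m\le3(\sigma_h-\sigma_{m-1})$. By (3) and (5), the discounted arguments of the formulas satisfy the hypotheses of lemma 5 i), with $\theta'-\frac12$ in place of $\theta$. So for $j\in I_u$,
$$v_\beta(x_j^\pm)\ge\big[\theta'-\tfrac12+\omega(t_u(j))\big]\pm\lambda_{m-1}\big(Ta+t_u(j)\big).$$

At address $Ta+t_u(j)$, submodule $j$ stores a string of value 1. The induction hypothesis and $\sigma_{m-1}\ge1$ give
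$$v_\beta(x_j^\circ)\ge\theta'+\omega(t_u(j))+\tfrac12\qquad(j\in I_u).$$
The maximality of $\theta'$ now forces $\theta'=\theta$. Lemma 5 i) then yields
$$v_\beta(x^\circ)\ge\theta-\tfrac12+(T+1)\mu\ge\theta+\sigma_m .$$

ii) Let $w$ be the table of block values. Let $\theta'$ be the smallest number not less than $\theta$ such that $v_\beta(x_i^\circ)\le\theta'-\omega(t_w(i))$ for all $i\in I_w$. These bounds are at least $-3(\sigma_h-\sigma_{m-1})$.

Lemma 5 ii) applies with $\theta'+\frac12$. Together with the induction hypothesis it gives
$$v_\beta(x_j^\circ)\le\theta'-\omega(t_w(j))-\tfrac12\qquad(j\in I_w).$$
Hence $\theta'=\theta$, and $v_\beta(x^\circ)\le\theta+\frac12-(T+1)\mu\le\theta-\sigma_m$. □

**Lemma 6.** An evaluation in a module can be answered by reading at most two stored bits.

**Proof.** Only the modules of level 0 depend on stored bits. In such a state, $\ell^*$ does not depend on $\xi$, because $r''(a)-r'(a)=12a$. Also, $r'$ and $r''$ are strictly monotone. So only the rows $\ell^*-1$ and $\ell^*$, as far as they exist, can be optimal. Their bits determine the value, the first optimal row and its rewards.

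Column $\ell^*$ of the matrix is optimal. A column $\ell\le\ell^*-2$ is not, since its entry $s'+r'(\ell^*-2)$ exceeds the value. Column $\ell^*-1$ differs from column $\ell^*$ only in row $\ell^*-1$. Hence the same bits determine the first optimal column. □

## 4. The number of evaluations

We can now prove the main result.

**Theorem 2.** For every $\eta\in(0,1)$ there is an $\alpha(\eta)>0$ such that, for all $N\ge2$, $\beta\in[0,1)$ and $0<\varepsilon<1/4$,
$$Q_2(N,\beta,\varepsilon)\ge\alpha(\eta)\,N\min\{H,\sqrt N\}^{1-\eta}.$$
The bound already holds for games with deterministic transitions and at most $H$ actions per player in each state, in which every evaluated matrix has a pure saddle point.

**Proof.** We have $n=\Theta(T^2\log T)$ and $\kappa/n=\Theta(T/\log T)$. So we can fix $T$, depending only on $\eta$, with
$$\kappa/n\ge\max\{6T,\sqrt n\}^{1-\eta}. \tag{6}$$
Then $n$, $D$ and $K$ depend only on $\eta$. Suppose first that some $h\ge1$ satisfies
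$$8D(6T)^h\le H,\qquad Kn^h\le N-1, \tag{7}$$
and take the largest such $h$.

*The game.* Take one absorbing state with reward 0, and $M:=\lfloor(N-1)/(Kn^h)\rfloor$ disjoint modules of level $h$. For each module, both $x^+$ and $x^-$ are the absorbing state. Any remaining states move to the absorbing state with reward 0.

Each of the $M$ modules stores one string, at address 0. By theorem 1 with $\theta=0$, its output has value at least $\sigma_h$ if the string has value 1, and at most $-\sigma_h$ otherwise.

Since $\beta^D\ge\frac12$, all rewards are at most $4\sigma_h$ in absolute value. Divide them by $4\sigma_h$. Now the rewards lie in $[-1,1]$, and each of the $M$ outputs has value at least $\frac14$ or at most $-\frac14$. No player has more than $T^h+1\le H$ actions in a state.

*The count.* For each module, draw independently a pair $(u,w)$ as in lemma 3. Run an $\varepsilon$-algorithm on the game that stores all the strings $w$, and answer its evaluations as in lemma 6.

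Fix one module. The estimate for its output is negative with probability at least $2/3$. If its string $w$ is replaced by $u$, the estimate is negative with probability at most $1/3$. The two runs coincide unless the critical position is read. So that position is read with probability at least $1/3$.

By lemma 3, the expected number of reads of this string is at least $\kappa^h/3$. By lemma 6, the expected number of evaluations in this module is at least $\kappa^h/6$. Summing over the modules, we find a game on which the expected number of evaluations is at least
$$\frac{M\kappa^h}6\ge\frac{N-1}{12K}\Big(\frac\kappa n\Big)^h .$$

As $h$ is maximal, either $(6T)^{h+1}>H/(8D)$ or $n^{h+1}>(N-1)/K$. In both cases (6) shows that $(\kappa/n)^h$ is at least a constant, depending on $\eta$, times $\min\{H,\sqrt N\}^{1-\eta}$.

*Small parameters.* If no $h\ge1$ satisfies (7), then $\min\{H,\sqrt N\}$ is bounded in terms of $\eta$. In that case let each of $N-1$ states pay an unknown reward $\pm1$ and move to the absorbing state. As above, each must be evaluated with probability at least $1/3$. This suffices when $\alpha(\eta)$ is small. □

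**Corollary.** If $d\ge2$, $N\ge\max\{2,H^2\}$ and $0<\varepsilon<1/4$, then for every $\eta\in(0,1)$,
$$\alpha(\eta)\,NH^{1-\eta}\le Q_d(N,\beta,\varepsilon)\le N\lceil H\ln(H/\varepsilon)\rceil .$$
In particular, in this range $Q_d(N,\beta,\varepsilon)=NH^{1+o(1)}$ as $\beta\to1$, provided that $\ln(1/\varepsilon)=H^{o(1)}$.

**Remark 1.** In the games of theorem 2, only the absorbing state is its own successor. So the elimination of self-transitions in algorithms iii) and iv) of [16] does not help.

More generally, let $U_\tau$ be one of the stopping time operators of [16]. Suppose that on these games it has contraction radius at most $r_\tau<1$ and can be computed with $W$ evaluations. Iterating it gives a $\frac15$-algorithm. So for $N\ge\max\{2,H^2\}$,
$$W\Big\lceil\frac{\ln(5H)}{1-r_\tau}\Big\rceil\ge\alpha(\eta)NH^{1-\eta}.$$
A smaller contraction radius is therefore paid for, almost in full, by more work per iteration.

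For one player the situation is different. This follows from a theorem of Dong, Jiang, Lee, Padmanabhan and Ye [5], which reads as follows.

Let $\phi_1,\dots,\phi_N$ be convex and $L$-Lipschitz in the Euclidean norm. Let $\phi_x$ depend on a known set of $d_x$ coordinates, and put $\bar d:=\sum_xd_x$. Suppose that $\sum_x\phi_x$ has a minimizer within Euclidean distance $R_0$ of a given point. Then $O(\bar d\log(\bar d/\delta))$ queries for the value and a subgradient of an individual $\phi_x$ suffice to find a point whose objective value is within $\delta LR_0$ of the minimum.

**Theorem 3.** Suppose $P_2$ has one action in every state, and each state has at most $d$ successors. Then, for $0<\varepsilon<1/4$, there is an $\varepsilon$-algorithm that uses $O(Nd\log(NH/\varepsilon))$ evaluations.

**Proof.** Put
$$\phi_x(v):=v(x)+2NH\max\{0,(Uv)(x)-v(x)\}.$$
This function is convex and $O(NH)$-Lipschitz, and it depends on at most $d+1$ coordinates. One evaluation gives its value and a subgradient.

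Let $\rho:=\max_x\max\{0,(Uv)(x)-v(x)\}$. Then $v(x)-v_\beta(x)+H\rho\ge0$ for all $x$. Hence
$$\sum_x\big(\phi_x(v)-\phi_x(v_\beta)\big)\ge\sum_x\big(v(x)-v_\beta(x)+H\rho\big)+NH\rho\ge\|v-v_\beta\| .$$
Apply the cited theorem with starting point $0$, $R_0=H\sqrt N$ and $\delta=\varepsilon/(LR_0)$. □

**Remark 2.** Take two successors per state, $N=\lceil H^2\rceil$ and a fixed $\varepsilon<1/4$, and let $\beta\to1$. Then $O(\log H)$ evaluations per state suffice for one player, whereas two players require $H^{1-o(1)}$.

## 5. Some final remarks

Theorem 2 is a worst-case statement, and the constant $\alpha(\eta)$ obtained here is extremely small. It does not exclude large gains from a good stopping time on a particular problem.

The games have up to $H$ actions per player in a state, so there is no conflict with algorithms that are polynomial in the size of an explicitly listed game. Every reward depends on at most one stored bit. The lower bound therefore remains valid if an algorithm may also look up individual rewards, at the price of one evaluation each.

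Although all matrices have pure saddle points, both players have a choice in the staircase states. We have not proved the bound for perfect information games in the strict sense of [16], where in each state one player has a single action.

The factor $H^\eta$ and the exact dependence on $\varepsilon$ remain undetermined. So does the range $H>\sqrt N$. There, for two successors and $\varepsilon<1/4$, theorem 2 gives a lower bound of $N^{3/2-o(1)}$ evaluations, while [4] gives an upper bound of $O(N^2\log(H/\varepsilon))$.

## References

[1] Asadi, A., Chatterjee, K., Ibsen-Jensen, R. and Totzke, P.; Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612 (2026).

[2] Ben-David, S. and Kothari, R.; Randomized query complexity of sabotaged and composed functions. Theory of Computing 14 (2018).

[3] Bertsekas, D.P.; Distributed dynamic programming. IEEE Trans. Automat. Control 27 (1982), 610–616.

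[4] Chen, X., Li, Y. and Yannakakis, M.; Computing a fixed point of contraction maps in polynomial queries. J. ACM (2025).

[5] Dong, S., Jiang, H., Lee, Y.T., Padmanabhan, S. and Ye, G.; Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. Advances in Neural Information Processing Systems 35 (2022).

[6] Franklin, M. and Yung, M.; Communication complexity of secure computation. Proc. 24th ACM Symposium on Theory of Computing (1992), 699–710.

[7] Göös, M., Jayram, T.S., Pitassi, T. and Watson, T.; Randomized communication versus partition number. ACM Trans. Comput. Theory 10 (2018).

[8] Göös, M., Pitassi, T. and Watson, T.; Deterministic communication vs. partition number. SIAM J. Comput. 47 (2018), 2435–2450.

[9] Goyal, V. and Grand-Clément, J.; A first-order approach to accelerated value iteration. Operations Research 71 (2023), 517–535.

[10] Hoffman, A.J. and Karp, R.M.; On nonterminating stochastic games. Management Science 12 (1966), 359–370.

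[11] MacQueen, J.; A modified dynamic programming method for Markovian decision problems. J. Math. Anal. Appl. 14 (1966), 38–43.

[12] McShane, E.J.; Extension of range of functions. Bull. Amer. Math. Soc. 40 (1934), 837–842.

[13] Pollatschek, M.A. and Avi-Itzhak, B.; Algorithms for stochastic games with geometrical interpretation. Management Science 15 (1969), 399–415.

[14] Shamir, A.; How to share a secret. Comm. ACM 22 (1979), 612–613.

[15] Shapley, L.S.; Stochastic games. Proc. Nat. Acad. Sci. USA 39 (1953), 1095–1100.

[16] Wal, J. van der; The method of successive approximations for the discounted Markov game. Memorandum COSOR 75-02, Technological University Eindhoven, March 1975.

[17] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. Preprint, arXiv:2612.31196 (2026).
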